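# Distributed Optimization with Logarithmic Messages: The Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

We study the minimization of a convex function on $\mathbb R^d$ that is $L$-smooth in the $\ell_1$ norm and has a minimizer of $\ell_1$ norm at most $D$. There are $W$ workers, whose stochastic gradients have squared Euclidean error at most $G$. We give a method in which every worker sends $O(\log(dWT))$ bits per round, and whose error after $T$ rounds is

$$O\left(\frac{LD^2\log d}{T^2}+\frac{LD^2}{WT}+D\sqrt{\frac{G}{WT}}\right).$$

The workers may hold different data, and no bound on the gradient is assumed. The earlier guarantee under these assumptions has order at least $(G/L+d^3LD^2)/\sqrt T$. We also determine the minimax rate up to a universal constant for every message length, including one bit, in high dimension and with sufficiently many rounds. Finally, the linear speedup extends to noise bounded in any $\ell_q$ norm with $q<\infty$, and it fails for $q=\infty$.

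Additional Key Words and Phrases: Distributed optimization, sublinear communication, linear speedup, minimax rate.

## 1 INTRODUCTION

Training a model on data spread over $W$ workers leads to the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1W\sum_{w=1}^W f_w, \tag{1}$$

where worker $w$ can sample stochastic gradients of $f_w$. In high dimension it is natural to measure smoothness in the $\ell_1$ norm. For least squares and logistic regression with bounded features, the resulting constant $L$ does not depend on $d$.

We consider a parameter server system that runs for $T$ rounds. A round has three steps.

1. Every worker may compute one stochastic gradient, at a point of its choice.
2. Every worker sends $b$ bits to the server.
3. The server relays these messages to all workers.

The parties share public randomness, and local computation is not charged. The server holds no data and must output the solution.

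Zhao et al. [21] proposed a regularizer that gives the transmitted updates a clustering structure. They assume $\ell_1$ smoothness, a bound $G$ on the squared Euclidean error of the gradients, and a bound $R$ on a $p$-norm Bregman divergence with $1<p\le2$. The leading terms of their Theorem 1 are

$$\frac{2G}{L\sqrt T}+\frac{2L\|Q\|_1^2\,d^{3-2/p}R}{(p-1)\sigma^2\sqrt T}. \tag{2}$$

Here $Q$ is a difference matrix and $\sigma$ is its smallest singular value. Applying $Q$ to $(d,d-1,\dots,1)$ shows that $\sigma^2\le3/d^2$. Their assumptions place a minimizer within $\ell_1$ distance $D$ of the initial point, where $D^2=2Rd^{2-2/p}/(p-1)$. Thus (2) has order at least $(G/L+d^3LD^2)/\sqrt T$. It does not improve with $W$, and the code lengths stated in [21] are at least linear in $d$.

This paper improves that theorem with a different algorithm. As in [21], each worker keeps a private mirror descent sequence. It corrects its own gradient using a few random projections of the other gradients, and it publishes a few coordinates sampled from its private sequence. The corrected gradients differ between workers, and so do the private sequences. The analysis shows that they never need to agree. The contributions are as follows.

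- **A rate with no polynomial factor in $d$.** Theorem 1 gives the bound in the abstract. Once $Wb\ge T$, it attains the rate of accelerated mirror descent with uncompressed gradients.
- **Optimality up to a universal constant.** In the ranges of Corollary 1, the minimax error over all protocols is
$$\Theta\left(\min\left\{LD^2,\ \frac{LD^2\log d}{WTb}+D\sqrt{\frac G{WT}}\right\}\right).$$
- **A weaker noise assumption.** Theorem 2 gives the same rate, up to a factor $q$, for noise bounded in $\ell_q$. Its threshold on $T$ grows as $W^{O(q)}$. Theorem 4 shows that an exponent linear in $q$ is necessary.

Section 2 discusses earlier work and Section 3 describes the method. Sections 4, 5 and 6 give its convergence rate, its coding strategy and the lower bounds. Section 7 concludes, and the proofs follow it.

## 2 RELATED WORK

### 2.1 Methods that save rounds of communication

Accelerated stochastic mirror descent [11], run on averaged gradients, combines a $T^{-2}$ smoothness term with a $(WT)^{-1/2}$ noise term. Our outer iteration is based on it. Woodworth et al. [19] characterize the Euclidean problem with intermittent communication. These methods exchange whole vectors.

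Dubois-Taine et al. [5] accelerate the Frank–Wolfe method by averaging randomized vertices computed in parallel from a common exact gradient. This is the closest antecedent of our sampling step.

### 2.2 Methods that shorten the messages

Accelerated compressed methods include CANITA [12], NEOLITHIC [8] and ADEF [7]; see also the momentum method of [22]. With a $\delta$-contractive compressor, NEOLITHIC has a smoothness term of order $1/(\delta T)^2$ up to logarithms. This is nearly optimal in the compressor model of [8]. However, a $b$-bit compressor has $\delta=O(b/d)$ [15], so the guarantee needs about $d/b$ rounds before it is informative. For dense Euclidean problems, $\Omega(d)$ bits are indeed necessary [10]. Our bounds use the $\ell_1$ geometry, and they are informative when all workers together send far fewer than $d$ bits.

The closest result with communication logarithmic in $d$ is due to Acharya et al. [1]. They learn $\ell_1$-bounded linear models with $\ell_q$-bounded features, using mirror descent and Maurey's sparsification [14]. Their machines work one after another, so the method gives no parallel speedup.

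Methods based on random sketches [9, 20] do run in parallel. Their reconstruction error scales with the Euclidean norm of the gradient. Under our assumptions this norm can be $\sqrt d\,LD$, as it is at the origin for $f(x)=\frac L2(\sum_ix(i)-D)^2$.

We avoid that error by using the receiver's gradient as side information. This idea comes from distributed mean estimation [4, 13], and our code is the random binning of Slepian and Wolf [18]. The new part is the method built from these tools, in which workers optimize with mutually inconsistent gradient estimates, and its optimal rate.

The lower bounds use established arguments: metric entropy [16], two-point testing, and the hidden coordinate problem of [3, 17].

## 3 DISTRIBUTED OPTIMIZATION WITH SKETCHES AND SAMPLED COORDINATES

### 3.1 Notations

- $x(i)$ is the $i$-th entry of $x$, and $e_i$ is the $i$-th basis vector. For $H\subseteq[d]$, $P_H$ sets the entries outside $H$ to zero.
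- $q\in[2,\infty)$ is the exponent of the norm that bounds the noise, and $q'=q/(q-1)$. The setting of [21] is $q=2$.
- $\mathcal B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$, and $\phi(x)=\frac12\|x\|_{q'}^2$.
- $\mathcal A=\{\pm De_i:i\in[d]\}$ is the set of *atoms*. A distribution $\pi$ on $\mathcal A$ has mean $z(\pi)$. The *mass* of coordinate $i$ is $\pi(De_i)+\pi(-De_i)$.
- $B=WTb$, $\ell=1+\ln d$ and $\Lambda=\lceil3+3\ln(dB)\rceil$.
- $\lesssim$, $\gtrsim$ and $\Theta$ hide universal constants only.

The method has an integer batch size $h$ satisfying $hb\ge8\Lambda$ and $T\ge3h$. We set

$$N=\left\lfloor\frac T{3h}\right\rfloor,\qquad k=\Lambda\left\lfloor\frac{hb}{8\Lambda}\right\rfloor,\qquad n=\left\lfloor\frac{hb}{4\ell}\right\rfloor,\qquad M=\left\lfloor\frac{hb}{\Lambda}\right\rfloor. \tag{3}$$

### 3.2 Private estimates of the average gradient

Suppose that worker $w$ holds $g^{(w)}$, and let $\bar g$ be the average of these vectors. Fix a public set $H\subseteq[d]$ and a grid width $\Delta>0$.

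For $v\in[W]$ and $j\in[k]$, draw a public vector $s_{vj}$ with independent uniform signs on $H$ and zeros elsewhere. Also draw a public $U_{vj}$ uniform on $[0,1)$. All these draws are independent and are renewed in every iteration. Define

$$c_{vj}(u)=\left\lfloor\langle s_{vj},u\rangle/\Delta+U_{vj}\right\rfloor .$$

The *sketch* of worker $v$ consists of the $k$ integers $c_{vj}(g^{(v)})$. From the sketches, worker $w$ forms

$$\hat g^{(w)}=g^{(w)}+\frac{\Delta}{Wk}\sum_{v=1}^W\sum_{j=1}^k\left(c_{vj}(g^{(v)})-c_{vj}(g^{(w)})\right)s_{vj}. \tag{4}$$

The part common to all the gradients cancels in the differences, up to rounding. Hence the error of (4) does not depend on the size of $\nabla f$.

### 3.3 Sparse updates with linear coupling

Worker $w$ keeps a distribution $\pi_t^{(w)}$ on $\mathcal A$, with mean $z_t^{(w)}$. It updates this distribution by

$$\pi_t^{(w)}=\operatorname*{argmin}_{\pi}\ t\langle\hat g^{(w)},z(\pi)\rangle+3\kappa\,\mathrm{KL}(\pi\|\pi_{t-1}^{(w)})+\mu\,\mathcal B_\phi(z(\pi),z_{t-1}^{(w)}). \tag{5}$$

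The entropy term controls the sketching error. The last term controls the averaged gradient noise without a factor $\log d$. Let $\tau_t=2/(t+1)$.

**Algorithm 1.** Start with $x_0=y_1=0$ and with every $\pi_0^{(w)}$ uniform. For $t=1,\dots,N$, run three phases of $h$ rounds each.

1. Worker $w$ computes $h$ stochastic gradients at $y_t$, and $g^{(w)}$ is their average. If $q=2$, set $H=[d]$. If $q>2$, each worker sends its $\min\{M,d\}$ coordinates of largest mass under $\pi_{t-1}^{(w)}$, and $H$ is the union of these lists.
2. Each worker sends its sketch using the code of Section 5. It then computes (4) and (5).
3. Worker $w$ sends two lists of $n$ atoms, all drawn independently from $\pi_t^{(w)}$. Let $\hat z_t$ be the average of all atoms in the first lists, and let $\hat z_t'$ be the average for the second lists. All parties set
$$x_t=(1-\tau_t)x_{t-1}+\tau_t\hat z_t,\qquad y_{t+1}=(1-\tau_{t+1})x_t+\tau_{t+1}\hat z_t'.$$

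The server outputs $x_N$. No dense vector is sent in either direction.

## 4 CONVERGENCE RATE

### 4.1 Assumptions

The initial point is taken as the origin. The positive constants $G,D,D_*,L$ below are known to the algorithm.

**Assumption 1.** *A query of worker $w$ at $x$ returns a fresh independent sample $g$ from a distribution depending on $(w,x)$, with $\mathbb Eg=\nabla f_w(x)$ and $\|g-\nabla f(x)\|_q^2\le G$.*

**Assumption 2.** *The function $f$ has a minimizer $x_*$ with $\|x_*\|_1\le D$ and $\|x_*\|_{q'}\le D_*$, where $D_*\le D$.*

**Assumption 3.** *The function $f$ is convex and differentiable, and $\mathcal B_f(x,y)\le\frac L2\|x-y\|_1^2$ for all $x,y$.*

One may always take $D_*=D$. We call the workers *homogeneous* if $f_w=f$ for every $w$. The assumptions of [21] imply ours with homogeneous workers, $q=2$, $D_*^2=2R/(p-1)$ and $D=d^{1-1/p}D_*$.

We use one of two grid widths:

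$$\Delta^2=G\quad(q=2),\qquad\text{or}\qquad\Delta^2=4q\Lambda(WM)^{1-2/q}\,\frac Gh\quad(\text{homogeneous workers}). \tag{6}$$

Let $\chi=0$ if $q=2$ and $\chi=1$ if $q>2$. The weights in (5) are given by

$$S^2=\frac{5\Delta^2}{Wk}+\frac{4\chi G}{hM^{2/q}},\qquad \kappa=4LD^2+\frac{DSN^{3/2}}{\sqrt\ell}+\chi ND\sqrt{\frac Gh},\qquad \mu=\frac{(q-1)N^{3/2}}{D_*}\sqrt{\frac G{Wh}}. \tag{7}$$

### 4.2 Useful lemmas

**Lemma 1 ([2, 6]).** *For all $x,y$, we have $\mathcal B_\phi(x,y)\ge\|x-y\|_{q'}^2/(2(q-1))$. For independent centered random vectors $\zeta_i$,*

$$\mathbb E\Big\|\sum_i\zeta_i\Big\|_q^2\le(q-1)\sum_i\mathbb E\|\zeta_i\|_q^2.$$

**Lemma 2.** *Under Assumption 3, for all $x,y,\bar y$,*

$$\mathcal B_f(x,y)\le L\|x-\bar y\|_1^2+\langle\nabla f(y)-\nabla f(\bar y),y-\bar y\rangle. \tag{8}$$

*If $\zeta$ is a sum of $m$ independent centered vectors, each of $\ell_1$ norm at most $a$, then*

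$$\mathbb Ef(x+\zeta)\le f(x)+\tfrac12Lma^2,\qquad\mathbb E\langle\nabla f(x+\zeta)-\nabla f(x),\zeta\rangle\le Lma^2. \tag{9}$$

The *ideal run* is Algorithm 1 with every sketch delivered correctly. The next three lemmas concern this run. Let $\mathcal F_t$ be its history before the queries of iteration $t$. This history determines $y_t$, the set $H$ and every $\pi_{t-1}^{(w)}$.

**Lemma 3.** *Let $X=\|P_H(g^{(w)}-\nabla f(y_t))\|_2$. For either choice in (6), we have $\mathbb E[X^2\mid\mathcal F_t]\le\Delta^2$ and $\mathbb P(X>\Delta\mid\mathcal F_t)\le e^{-\Lambda}$.*

**Lemma 4.** *Write $\hat g^{(w)}=P_H\bar g+(I-P_H)g^{(w)}+\beta^{(w)}$. Conditionally on $\mathcal F_t$ and the gradients, $\beta^{(w)}$ is centered, and for all $i\in[d]$ and $\lambda\in\mathbb R$,*

$$\mathbb Ee^{\lambda\beta^{(w)}(i)}\le e^{\lambda^2\nu_w/2},\qquad\nu_w=\frac1{W^2k}\sum_{v=1}^W\left(\|P_H(g^{(v)}-g^{(w)})\|_2^2+\Delta^2\right).$$

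*Moreover, $\mathbb E[\nu_w\mid\mathcal F_t]\le5\Delta^2/(Wk)$.*

**Lemma 5.** *Under Assumptions 1–3, with parameters (6) and (7), the ideal run satisfies*

$$\mathbb Ef(x_N)-f(x_*)\le\frac{24LD^2\ell}{N^2}+\frac{24LD^2}{nWN}+2(q-1)D_*\sqrt{\frac G{WhN}}+7DS\sqrt{\frac\ell N}+\frac{6\chi D\ell}N\sqrt{\frac Gh}.$$

### 4.3 Convergence with linear speedup

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $q=2$, and that $hb\ge8\Lambda$ and $T\ge3h$. Algorithm 1 uses at most $T$ rounds with $b$ bits per worker per round, and*

$$\mathbb Ef(x_N)-f(x_*)\lesssim LD^2\ell\left(\frac{h^2}{T^2}+\frac1{WTb}\right)+D_*\sqrt{\frac G{WT}}+D\Delta\sqrt{\frac\ell{WTb}}. \tag{10}$$

*(a) If $b\ge8\Lambda$ and $T\ge3$, take $h=1$ and $\Delta^2=G$. Then, without assuming homogeneity,*

$$\mathbb Ef(x_N)-f(x_*)\lesssim\frac{LD^2\ell}{T^2}+\frac{LD^2\ell}{WTb}+D\sqrt{\frac G{WT}}.$$

*(b) For homogeneous workers and any $b\ge1$, take $h=\lceil8\ell\Lambda D^2/(bD_*^2)\rceil$ and the second choice in (6). If $T\ge3Wbh^2$, then*

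$$\mathbb Ef(x_N)-f(x_*)\lesssim\frac{LD^2\ell}{WTb}+D_*\sqrt{\frac G{WT}}.$$

**Remark 1.** The condition $b\ge8\Lambda$ holds when $b\ge C\ln(2dWT)$ for a universal $C$. Part (a) then gives the bound in the abstract. By the arithmetic–geometric mean inequality, (2) is $\gtrsim d^{3/2}D\sqrt{G/T}$. The noise term in (a) is smaller than this by a factor $d^{3/2}\sqrt W$.

The Euclidean size of the noise may itself grow with $d$. The next theorem allows a weaker norm. The workers then average only the coordinates that carry substantial mass, and elsewhere each relies on its own gradient.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $2<q<\infty$ and homogeneous workers. Let $b\ge1$ and*

$$h=\left\lceil\frac{8\Lambda}b\left(\frac{W\ell D^2}{D_*^2}\right)^{q/2}\right\rceil .$$

*If $T\ge3Wbh^2$, then Algorithm 1 satisfies*

$$\mathbb Ef(x_N)-f(x_*)\lesssim\frac{LD^2\ell}{WTb}+qD_*\sqrt{\frac G{WT}}.$$

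## 5 CODING STRATEGY

An atom or a coordinate takes at most $\lceil\log_22d\rceil\le2\ell$ bits. By (3), the messages of phases 1 and 3 each fit into $hb$ bits.

The integers in a sketch may be large, but every receiver knows nearby integers. We use this as follows.

- **Encoding.** The sender $v$ splits its sketch into blocks of length $\Lambda$. It sends the image of each block under a public uniformly random hash function $\mathbb Z^\Lambda\to\{0,1\}^{8\Lambda}$. This takes $8k\le hb$ bits.
- **Decoding.** The receiver $w$ computes the corresponding block of $(c_{vj}(g^{(w)}))_j$. It searches the integer vectors within $\ell_1$ distance $5\Lambda$ of that block for one with the received hash. If there is no unique match, it uses its own block.

The proof of the next lemma shows that the search has at most $2^{6\Lambda}$ candidates, which is polynomial in $dB$.

**Lemma 6.** *With probability at least $1-1/B$, Algorithm 1 coincides with its ideal run.*

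## 6 LOWER BOUNDS

The results of this section apply to every randomized protocol in the model of Section 1. Workers may query different points, and the output may be any vector $\hat x$. All the hard instances have homogeneous workers.

**Theorem 3.** *Let $q=2$.*

*(a) Suppose that $d\ge\max\{2^{16},B^2\}$ and $B\ge\ell D^2/D_*^2$. For every protocol there is an instance satisfying Assumptions 1–3 with*

$$\mathbb Ef(\hat x)-f(x_*)\gtrsim\min\left\{LD^2,\ \frac{LD^2\ell}{WTb}+D_*\sqrt{\frac G{WT}}\right\}. \tag{11}$$

*(b) Suppose that $d\ge64B$, $1\le p\le2$ and $r>0$. For every protocol there is an instance with exact gradients, satisfying Assumption 3 and $\|x_*\|_p\le r$, whose expected error is $\gtrsim Ld^{2-2/p}r^2/(WTb)$.*

Part (b) shows that the factor $d^{2-2/p}$, which enters $D^2$ when only an $\ell_p$ radius is known, cannot be removed.

The output $0$ always has error at most $LD^2/2$. Together with Theorems 1 and 3(a), this gives the minimax rate.

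**Corollary 1.** *Let $q=2$ and $d\ge\max\{2^{16},B^2\}$. The minimax error equals the right side of (11), up to a universal constant, in each of these cases:*

1. *The workers are arbitrary, $D_*=D$, $b\ge8\Lambda$ and $T\ge3Wb$.*
2. *The workers are homogeneous, $b\ge1$ and $T\ge3Wb\lceil8\ell\Lambda D^2/(bD_*^2)\rceil^2$.*

**Theorem 4.** *Let $2\le q\le\infty$, $D_*=D$ and $d\ge64WB$. For every protocol there is an instance satisfying Assumptions 1–3 with*

$$\mathbb Ef(\hat x)-f(x_*)\gtrsim\min\left\{LD^2,\ D\sqrt{\frac GT}\,(W^2Tb)^{-1/q}\right\}.$$

For fixed $q$, a noise term of order $D\sqrt{G/(WT)}$ therefore requires $Tb$ to be at least of order $W^{q/2-2}$. For $q=\infty$ the bound does not decrease with $W$, in agreement with [3, 17].

## 7 CONCLUSION

Under the assumptions of [21], messages of logarithmic length suffice for linear speedup in both the smoothness term and the noise term. The rate is minimax optimal in the ranges of Corollary 1. We do not claim optimality outside those ranges, in particular when $Wb$ is much larger than $T$. We also do not claim that the threshold on $T$ in Theorem 2 is the smallest possible.

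## APPENDIX: PROOFS

### Proof of Lemma 2

The function $\mathcal B_f(\cdot,y)$ is nonnegative and satisfies Assumption 3. Minimizing its quadratic upper bound at $x$ gives

$$\|\nabla f(x)-\nabla f(y)\|_\infty^2\le2L\,\mathcal B_f(x,y)\le L^2\|x-y\|_1^2. \tag{12}$$

We have the identity

$$\mathcal B_f(x,y)=\mathcal B_f(x,\bar y)+\mathcal B_f(\bar y,y)+\langle\nabla f(\bar y)-\nabla f(y),x-\bar y\rangle.$$

The first term is at most $\frac L2\|x-\bar y\|_1^2$. By Young's inequality and (12), the last term is at most $\mathcal B_f(y,\bar y)+\frac L2\|x-\bar y\|_1^2$. The sum $\mathcal B_f(\bar y,y)+\mathcal B_f(y,\bar y)$ equals the inner product in (8), which proves (8).

For the first part of (9), add the summands $\zeta_i$ one at a time and apply Assumption 3. Each linear term has mean zero. For the second part, independence and (12) give

$$\mathbb E\langle\nabla f(x+\zeta)-\nabla f(x),\zeta\rangle=\sum_i\mathbb E\langle\nabla f(x+\zeta)-\nabla f(x+\zeta-\zeta_i),\zeta_i\rangle\le Lma^2.\qquad\square$$

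### Proof of Lemma 3

For the first choice in (6), the triangle inequality gives $X\le\sqrt G$.

For the second choice, condition on $\mathcal F_t$ and let $Y=\|g^{(w)}-\nabla f(y_t)\|_q$. Lemma 1 gives $\mathbb EY^2\le(q-1)G/h$. Changing one of the $h$ samples changes $Y$ by at most $2\sqrt G/h$. By the bounded differences inequality, with probability at least $1-e^{-\Lambda}$,

$$Y^2\le\left(\sqrt{q-1}+\sqrt{2\Lambda}\right)^2\frac Gh\le\frac{4q\Lambda G}h.$$

Finally, $X^2\le(WM)^{1-2/q}Y^2$. This is immediate for $q=2$. For $q>2$ it follows from $|H|\le WM$ and Hölder's inequality. $\square$

### Proof of Lemma 4

Fix $v,j$ and put $u=P_H(g^{(v)}-g^{(w)})$ and $s=s_{vj}$. Since $\mathbb E\lfloor a+U_{vj}\rfloor=a$ for every real $a$,

$$\Delta\left(c_{vj}(g^{(v)})-c_{vj}(g^{(w)})\right)=\langle s,u\rangle+\eta,\qquad\mathbb E[\eta\mid s]=0,\quad|\eta|\le\Delta. \tag{13}$$

For $i\notin H$ we have $\beta^{(w)}(i)=0$. For $i\in H$, the entry $\beta^{(w)}(i)$ is the average over $(v,j)$ of the independent variables

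$$s(i)\left(\langle s,u\rangle+\eta\right)-u(i)=s(i)\sum_{i'\ne i}s(i')u(i')+s(i)\eta .$$

Each is centered. Apply Hoeffding's lemma first to $\eta$ given $s$, and then to the signs. The moment generating function of the variable is at most $\exp(\lambda^2(\|u\|_2^2+\Delta^2)/2)$. Multiplying these bounds at $\lambda/(Wk)$ gives the first claim.

Lemma 3 gives $\mathbb E[\|u\|_2^2\mid\mathcal F_t]\le4\Delta^2$, which proves the second. $\square$

### Proof of Lemma 5

Write $\varepsilon_t=\mathbb Ef(x_t)-f(x_*)$ and $A_t=t(t+1)/2$. Then $A_t(1-\tau_t)=A_{t-1}$, $A_t\tau_t=t$ and $A_t\tau_t^2\le2$. Let $K_t^{(w)}=\mathrm{KL}(\pi_t^{(w)}\|\pi_{t-1}^{(w)})$.

**Step 1: the public sequence.** Let $\bar z_t=\frac1W\sum_wz_t^{(w)}$, and define

$$\bar x_t=(1-\tau_t)x_{t-1}+\tau_t\bar z_t,\qquad\bar y_t=(1-\tau_t)x_{t-1}+\tau_t\bar z_{t-1}.$$

Condition on everything before the first lists of iteration $t$ are drawn. Then $x_t-\bar x_t$ is a sum of $nW$ independent centered vectors, each of $\ell_1$ norm at most $2D\tau_t/(nW)$.

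The same holds for $y_t-\bar y_t$ when we condition on everything up to and including the first lists of iteration $t-1$. This conditioning fixes $\bar y_t$. For $t=1$ we have $y_1=\bar y_1$.

Apply (8) to $(\bar x_t,y_t,\bar y_t)$, together with both parts of (9):

$$\mathbb Ef(x_t)\le\mathbb E\left[f(y_t)+\langle\nabla f(y_t),\bar x_t-y_t\rangle+L\tau_t^2\|\bar z_t-\bar z_{t-1}\|_1^2\right]+\frac{6LD^2\tau_t^2}{nW}.$$

By convexity,

$$f(y_t)+\langle\nabla f(y_t),\bar x_t-y_t\rangle\le(1-\tau_t)f(x_{t-1})+\tau_tf(x_*)+\tau_t\langle\nabla f(y_t),\bar z_t-x_*\rangle.$$

Jensen's and Pinsker's inequalities give $\|\bar z_t-\bar z_{t-1}\|_1^2\le\frac{2D^2}W\sum_wK_t^{(w)}$. Hence

$$A_t\varepsilon_t-A_{t-1}\varepsilon_{t-1}\le\frac{12LD^2}{nW}+\frac1W\sum_w\mathbb E\left[t\langle\nabla f(y_t),z_t^{(w)}-x_*\rangle+4LD^2K_t^{(w)}\right]. \tag{14}$$

The right side separates over the workers. We fix one worker and drop its index.

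**Step 2: one private sequence.** Since $\|x_*\|_1\le D$, there is a distribution $\pi_*$ with mean $x_*$. Put

$$V_t=3\kappa\,\mathrm{KL}(\pi_*\|\pi_t)+\mu\,\mathcal B_\phi(x_*,z_t).$$

Then $V_t\ge0$ and $V_0\le3\kappa\ell+\mu D_*^2/2$. The minimizer in (5) has full support. Its optimality condition and the three-point identity for Bregman divergences give

$$t\langle\hat g,z_t-x_*\rangle\le V_{t-1}-V_t-3\kappa K_t-\mu\mathcal B_\phi(z_t,z_{t-1}).$$

By Lemma 4, $\hat g-\nabla f(y_t)=\alpha+\beta+\gamma$, where

$$\alpha=P_H(\bar g-\nabla f(y_t)),\qquad\gamma=(I-P_H)(g-\nabla f(y_t)).$$

All three errors are centered given $\mathcal F_t$. For $\alpha$ this follows from (1). For $\gamma$, either $q=2$ and $\gamma=0$, or the workers are homogeneous. Their inner products with $z_{t-1}-x_*$ therefore have mean zero. Using $\kappa\ge4LD^2$, we obtain

$$\mathbb E\left[t\langle\nabla f(y_t),z_t-x_*\rangle+4LD^2K_t\right]\le\mathbb E\left[V_{t-1}-V_t+E_\alpha+E_\beta+E_\gamma\right], \tag{15}$$

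where

$$E_\alpha=t\langle\alpha,z_{t-1}-z_t\rangle-\mu\mathcal B_\phi(z_t,z_{t-1}),\qquad E_\omega=t\langle\omega,z_{t-1}-z_t\rangle-\kappa K_t\quad(\omega\in\{\beta,\gamma\}).$$

**Step 3: the three errors.** The vector $\bar g-\nabla f(y_t)$ is the average of $Wh$ conditionally independent samples, each centered at its own mean. Each centered sample has second moment at most $G$ in $\ell_q$. For $q=2$ this holds because centering reduces the second moment, and for $q>2$ it holds by homogeneity. Both parts of Lemma 1 now give

$$\mathbb EE_\alpha\le\frac{t^2(q-1)}{2\mu}\mathbb E\|\alpha\|_q^2\le\frac{t^2(q-1)^2G}{2\mu Wh}. \tag{16}$$

For $\omega\in\{\beta,\gamma\}$, the variational formula for relative entropy gives

$$E_\omega\le t\langle\omega,z_{t-1}\rangle+\kappa\ln\sum_{a\in\mathcal A}\pi_{t-1}(a)\,e^{-t\langle\omega,a\rangle/\kappa}. \tag{17}$$

The first term has mean zero. For $\omega=\beta$, condition on $\mathcal F_t$ and the gradients, and move the expectation inside the logarithm by Jensen's inequality. Lemma 4 yields

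$$\mathbb EE_\beta\le\frac{t^2D^2}{2\kappa}\,\mathbb E\nu_w\le\frac{t^2D^2}{2\kappa}\cdot\frac{5\Delta^2}{Wk}. \tag{18}$$

If $q=2$, then $E_\gamma\le0$. Suppose that $q>2$, and condition on $\mathcal F_t$. Let $\xi$ be the error of one stochastic gradient at $y_t$, and put $\lambda=tD/\kappa$. By (7), $\lambda^2G/h\le1$, so $|\lambda\xi(i)/h|\le1$.

We use $e^u\le1+u+u^2$ on $[-1,1]$ and $e^u\le1+2u$ on $[0,1]$. For $i\notin H$, independence of the $h$ samples gives

$$\mathbb Ee^{\pm\lambda\gamma(i)}\le\exp\left(\frac{\lambda^2\,\mathbb E\xi(i)^2}h\right)\le1+\frac{2\lambda^2\,\mathbb E\xi(i)^2}h.$$

Let $\rho_i$ be the mass of coordinate $i$ under $\pi_{t-1}$. The set $H$ contains this worker's heaviest coordinates, so $\rho_i\le1/M$ for $i\notin H$. By Hölder's inequality,

$$\sum_{i\notin H}\rho_i\xi(i)^2\le\|\xi\|_q^2\Big(\sum_{i\notin H}\rho_i^{q/(q-2)}\Big)^{(q-2)/q}\le GM^{-2/q}.$$

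Jensen's inequality in (17) now gives

$$\mathbb EE_\gamma\le\kappa\ln\left(1+\frac{2\lambda^2G}{hM^{2/q}}\right)\le\frac{t^2D^2}{2\kappa}\cdot\frac{4G}{hM^{2/q}}. \tag{19}$$

**Step 4: summation.** Insert (15), (16), (18) and (19) into (14). Sum over $t$ and use $\sum_{t\le N}t^2\le N^3$:

$$A_N\varepsilon_N\le3\kappa\ell+\frac{\mu D_*^2}2+\frac{12NLD^2}{nW}+\frac{N^3D^2S^2}{2\kappa}+\frac{N^3(q-1)^2G}{2\mu Wh}.$$

Substituting (7) and dividing by $A_N\ge N^2/2$ proves the lemma. $\square$

### Proof of Lemma 6

Couple the two runs with the same randomness. They agree until the first decoding error. It therefore suffices to bound the probability that the decoder errs on some message of the ideal run. That run is independent of the hash function.

By Lemma 3, except with probability $NWe^{-\Lambda}$, every vector $u=P_H(g^{(v)}-g^{(w)})$ in the run satisfies $\|u\|_2\le2\Delta$.

Fix an iteration, a sender, a receiver and a block. Condition on the history and on that iteration's gradients, with $\|u\|_2\le2\Delta$. Then

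$$\mathbb E\exp\left(|\langle s_{vj},u\rangle|/\Delta\right)\le2e^2<e^3.$$

By Markov's inequality, the sum of $|\langle s_{vj},u\rangle|/\Delta$ over the block exceeds $4\Lambda$ with probability at most $e^{-\Lambda}$. Otherwise, (13) shows that the true block is among the candidates.

The number of candidates is at most $2^\Lambda\binom{6\Lambda}\Lambda\le(12e)^\Lambda\le2^{6\Lambda}$. Hence some false candidate has the received hash with probability at most $2^{-2\Lambda}\le e^{-\Lambda}$.

There are at most $W^2Nhb\le WB$ decoded blocks. The total failure probability is at most $3WBe^{-\Lambda}\le1/B$. $\square$

### Proof of Theorems 1 and 2

The algorithm uses $3hN\le T$ rounds, and Section 5 verifies the message lengths.

The output is always a convex combination of atoms. Thus $\|x_N-x_*\|_1\le2D$, and the error is always at most $2LD^2$. By Lemma 6, decoding failures add at most $2LD^2/B$ to the bound of Lemma 5.

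From (3),

$$N\ge\frac T{6h},\qquad k\ge\frac{hb}{16},\qquad n\ge\frac{hb}{8\ell}.$$

For $q=2$ we have $\chi=0$ and $S^2=5\Delta^2/(Wk)$, so these inequalities give (10).

In part (a), $\ell\le b$ bounds the last term of (10) by $D\sqrt{G/(WT)}$.

In part (b), the choice of $h$ gives

$$\frac{\Delta^2\ell}b=\frac{8\Lambda G\ell}{hb}\le\frac{GD_*^2}{D^2}.$$

Also, $T\ge3Wbh^2$ gives $h^2/T^2\le1/B$. This proves Theorem 1.

For Theorem 2, the first two terms in Lemma 5 are again $\lesssim LD^2\ell/B$, and the third is $\lesssim qD_*\sqrt{G/(WT)}$. Since $k\ge M\Lambda/16$, (6) and (7) give $S^2\lesssim qG/(hM^{2/q})$. The choice of $h$ gives $M^{2/q}\ge W\ell D^2/D_*^2$. Therefore

$$DS\sqrt{\ell/N}\lesssim\sqrt q\,D_*\sqrt{G/(WT)}.$$

Finally, $hb\ge\ell^2D^2/D_*^2$, so $T\ge Wh\ell^2D^2/D_*^2$. The last term in Lemma 5 is then

$$\lesssim\frac{D\ell\sqrt{Gh}}T\le D_*\sqrt{\frac G{WT}}.\qquad\square$$

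### Proof of Theorem 3

We use the following observation. If $a>0$ and $x(i')\ge x(i)$ for some $i'\ne i$, then

$$(x(i)-a)^2+x(i')^2\ge a^2/2. \tag{20}$$

**The communication term.** Take $J$ disjoint groups of $m$ coordinates. Choose one coordinate uniformly and independently in each group. Let $u$ equal $D/J$ on the chosen coordinates and zero elsewhere. Use exact gradients of

$$f(x)=\frac L2\|x-u\|_2^2,$$

which satisfies Assumption 3.

Fix the randomness of the protocol. It then has at most $2^B$ possible outputs. Each output guesses one coordinate per group by taking a largest entry, with a fixed rule for ties.

A fixed output guesses correctly in at least $J/2$ groups with probability at most $2^Jm^{-J/2}$. Suppose that

$$\frac J2\log_2\frac m4\ge B+1. \tag{21}$$

Then, with probability at least $1/2$, every possible output guesses wrongly in at least $J/2$ groups. By (20), the expected error is at least $LD^2/(16J)$. Averaging over the protocol's randomness shows that this bound holds for some fixed $u$.

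For part (a), take $J=\lceil16B/\log_2d\rceil$ and $m=\lfloor d/J\rfloor$. Then $J\le B\le\sqrt d$ and $m\ge4d^{1/4}$, so (21) holds. The assumption on $B$ gives $D^2/D_*^2\le J\le32B/\ell$. Hence $\|u\|_2=D/\sqrt J\le D_*$, and the error is at least $LD^2\ell/(512B)$.

For part (b), take $J=B$ and $m=64$, which satisfy (21). Replace each of these $64B$ variables by the sum of $\lfloor d/(64B)\rfloor$ distinct coordinates of $x$, and let $f$ depend only on these sums. This map does not increase $\ell_1$ norms, so Assumption 3 is preserved.

There is a minimizer spread equally over $d'\ge d/128$ coordinates, with $\ell_p$ norm $D(d')^{1/p-1}$. Choosing $D=r(d')^{1-1/p}$ proves (b).

**The statistical term.** Let $j=\lfloor D^2/D_*^2\rfloor\le d$ and $u=j^{-1/2}(e_1+\dots+e_j)$. Define

$$f_\pm(x)=\frac a2\left(\langle u,x\rangle\mp D_*\right)^2,\qquad a=\min\left\{jL,\ \frac{\sqrt G}{2\pi D_*\sqrt{WT}}\right\}.$$

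These functions satisfy Assumptions 2 and 3, with minimizers $\pm D_*u$. The oracle adds noise $\eta u$, where $\eta$ has density $G^{-1/2}\cos^2(\pi\eta/(2\sqrt G))$ on $[-\sqrt G,\sqrt G]$.

The whole protocol can be simulated from $WT$ independent samples of $\eta\mp aD_*$. The derivative of the square root of the density has squared $L^2$ norm $\pi^2/(4G)$. Thus the squared Hellinger distance $\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ between the two joint sample laws is at most

$$WT\pi^2a^2D_*^2/G\le1/4.$$

Their total variation distance is therefore at most $1/2$. For one of the two functions, $\langle u,\hat x\rangle$ fails to have the correct sign with probability at least $1/4$. The expected error is then at least

$$\frac{aD_*^2}8\gtrsim\min\left\{LD^2,\ D_*\sqrt{\frac G{WT}}\right\}.$$

Taking the larger of the communication and statistical bounds proves (a). $\square$

### Proof of Theorem 4

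Let

$$m=64WB,\qquad\theta=\frac{\sqrt G}{2m^{1/q}},\qquad a=\min\left\{L,\frac\theta{D\sqrt T}\right\}.$$

For $j\in[m]$, let $f^j(x)=\frac a2\|x-De_j\|_2^2$. The oracle returns $ax-X$. The first $m$ entries of $X$ are independent and take the values $\pm\theta$, the other entries are zero, and $\mathbb EX=aDe_j$. Assumptions 1–3 hold.

Denote this law of the data by $P_j$, and let $P_0$ be the law in which all entries are centered. Fix the protocol's randomness, and let $\Pi$ be its transcript.

Let $X_{wj}$ consist of the $T$ samples of coordinate $j$ at worker $w$, and let $I_{wj}=I(X_{wj};\Pi)$ under $P_0$. These blocks of data are independent, so

$$\sum_{w,j}I_{wj}\le B.$$

Let $Z_{wj}$ be the likelihood ratio of $X_{wj}$ under $P_j$ against $P_0$. Then

$$\mathbb E_0Z_{wj}^2=(1+a^2D^2/\theta^2)^T\le e.$$

Put $r_{wj}=\mathbb E_0[Z_{wj}\mid\Pi]$. The data that produce a given transcript form a product set over the workers. Hence the likelihood ratio of $\Pi$ is $\prod_wr_{wj}$, and the total variation distance between its two laws satisfies

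$$\mathrm{TV}_j=\mathbb E_0\Big(1-\prod_wr_{wj}\Big)_+\le\sum_w\mathbb E_0(1-r_{wj})_+=\frac12\sum_w\mathbb E_0|r_{wj}-1|.$$

For probability laws $P,P'$ and a function $\psi$, the Cauchy–Schwarz inequality and the bound of squared Hellinger distance by relative entropy give

$$|\mathbb E_P\psi-\mathbb E_{P'}\psi|^2\le2\,\mathrm{KL}(P\|P')\left(\mathbb E_P\psi^2+\mathbb E_{P'}\psi^2\right).$$

Apply this to the joint law of $(X_{wj},\Pi)$ under $P_0$ and the product of its marginals, with $\psi=Z_{wj}\operatorname{sign}(r_{wj}-1)$. It yields $\mathbb E_0|r_{wj}-1|\le2\sqrt{eI_{wj}}$. Consequently,

$$\frac1m\sum_j\mathrm{TV}_j\le\frac1m\sum_{w,j}\sqrt{eI_{wj}}\le\sqrt{\frac{eWB}m}\le\frac14.$$

Guess $j$ by a largest one of the first $m$ entries of $\hat x$. For uniform $j$, this guess is correct with probability at most $1/m+1/4\le1/2$. By (20), the expected error is at least $aD^2/8$. Averaging over the protocol's randomness and using $m^{1/q}\le8(W^2Tb)^{1/q}$ completes the proof. $\square$
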